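\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Simulation of Queue Lengths in Constant Expected Time for a Class of Infinite Server and Loss Systems with Renewal Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Known exact samplers for the steady state of the GI/GI/$\infty$ queue generate every customer in the system, so their cost is at least linear in the arrival rate $\lambda$. We show that the steady-state queue length can be sampled exactly at an expected cost that is bounded uniformly in $\lambda$. The service time may have any non-degenerate law of finite variance. The interarrival time must have an exponential moment and a transform that decays polynomially in a strip, as gamma and phase-type laws do. Cost is counted in real arithmetic, with stated operations on the two input laws at unit cost. Under an aperiodicity condition the result extends to any fixed number of counts, such as marginals of the measure valued descriptor or the queue lengths in a tandem line. For large $\lambda$ it also holds for loss systems whose capacities are at most $\lambda^2$ and exceed the offered load by a large multiple of $\sqrt{\lambda\log\lambda}$.

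\section{Introduction}\label{sec:intro}

Consider a time stationary renewal process of rate $\lambda$ whose points carry i.i.d.\ marks in $[0,\infty)^d$, independent of the points. Counting backwards from time zero, we write $-A_n/\lambda$, $n\ge0$, for the points and $V_n=(V_n^1,\dots,V_n^d)$ for their marks. The gaps $X_n=A_n-A_{n-1}$ have a law $G$ of mean one, and $A_0$ has the equilibrium law $G_{eq}$, with density $P(X>t)$. Neither $G$ nor the law of the marks depends on $\lambda$. We study the vector $Q=(Q^1,\dots,Q^d)$ given by
\[
Q^j=\#\{n\ge0:\ \lambda V_n^j>A_n\}.
\]
Each coordinate counts the points in an unbounded region that is stable in the sense of Blanchet and Dong \cite{BD12}. For $d=1$, $Q$ is the steady-state number of customers in the GI/GI/$\infty$ queue with service times $V_n$.

Blanchet and Dong showed how to sample the points of such a region without bias. Their cost grows at least linearly in $\lambda$, which is unavoidable if all the points have to be listed. Many performance measures, however, depend only on a few counts. For these one has had to choose between an exact sample at a cost of order $\lambda$ or more, and a biased Gaussian approximation at constant cost. Poisson input is an exception, since the queue length is then Poisson. For renewal input there is no comparable formula.

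We prove that the bias of the Gaussian approximation can be removed completely, at an additional expected cost that stays bounded as $\lambda\to\infty$. Our results hold under Assumptions A1)--A4) of Section~\ref{sec:alg}: aperiodic marks of finite variance, light-tailed and mildly smooth gaps, and unit-cost access to the two laws. They are the following.

i) We give an exact sampler for $Q$ whose expected cost is bounded uniformly in $\lambda$, see Theorem~\ref{thm:main}. With probability tending to one it does not simulate a single customer.

ii) We deduce constant-time exact samplers for the GI/GI/$\infty$ queue length and, when the service times have positive densities, for finite dimensional marginals of the measure valued descriptor and for tandem lines, see Section~\ref{sec:inf}.

iii) For large $\lambda$ we obtain the same conclusion for the GI/GI/$c$/$c$ system and for loss networks fed by one renewal stream, provided that each capacity is at most $\lambda^2$ and exceeds its offered load by $K\sqrt{\lambda\log\lambda}$, see Theorem~\ref{thm:loss}. This includes the quality-driven regime and comes within a factor of order $\sqrt{\log\lambda}$ of the Halfin--Whitt safety margin.

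The constants depend on $d$ and on the input laws. We have not optimized them and make no claim about performance at moderate $\lambda$. The Halfin--Whitt regime itself and queues with waiting rooms are not treated.

\subsection*{Relevant literature}

The running time of the method of \cite{BD12} is analyzed in \cite{BD15}. The expected number of simulated customers is $O(\lambda^{q/(q-1)})$ if the service time has a moment of order $q>2$, and $O(\lambda\log\lambda)$ if it has an exponential moment. For quality-driven loss systems and networks, a nearly linear bound is proved there when all service moments are finite. Those algorithms return the whole state, need less smoothness of $G$ than ours, and allow a separate renewal stream for each route. Further exact samplers for queues with renewal input appear in \cite{BDP,BPS}, and they too generate customers one at a time. To our knowledge no exact sampler of cost $o(\lambda)$ was available for the queue lengths considered here. The Gaussian approximation goes back to Borovkov \cite{Bor}.

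The closest precedent for a constant cost is Devroye's generator for sums of i.i.d.\ variables \cite{Dev}, which applies rejection to a local limit theorem. There the characteristic function of the sum is a power of a known function. The summands of $Q$ are dependent and not identically distributed, and the generating function is known only through an integral equation \cite{Tak} on a time range of order $\lambda$. Our main step, Lemma~\ref{lem:log}, is a constant-time unbiased estimator of the non-Gaussian part of its logarithm that is small \emph{with probability one}.

Several standard devices are borrowed. These are the contour shift for the renewal measure (cf.\ \cite{Sto}), the branching representation of a nonlinear equation \cite{McK}, the randomized exponential series \cite{BK}, acceptance tests based on bounded unbiased estimators \cite{LKPR}, and the weighting of Karp, Luby and Madras for unions of events \cite{KLM}. Section~\ref{sec:stream} adapts the constructions of \cite{EG,BD12}; see \cite{BL} for exponential tilting in many-server queues. The idea of making a fast approximate sampler exact by a rare and expensive correction is used for finite Markov chains in \cite{GLMP}.

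\section{Sampling the number of points in stable regions}\label{sec:alg}

Let $V$ be a generic mark and $X$ a generic gap. Put $V^*=\max_jV^j$, $m=EV$, $m_*=EV^*$ and $\bar F(t)=P(V^*>t)$. Let $I(t)\in\{0,1\}^d$ have coordinates $1\{V^j>t\}$, and set $p_e(t)=P(I(t)=e)$. Finally, let $M(z)=Ee^{zX}$.

\medskip
\noindent{\bf Assumptions:}

{\bf A1)} $E(V^*)^2<\infty$. The vectors $e-e'$ for which $p_e(t)p_{e'}(t)>0$ at some $t\ge0$ generate the group $\mathbb Z^d$. (For $d=1$ the second condition says that $V$ is not constant.)

{\bf A2)} The functions $p_e$ can be evaluated. The numbers $m_e=\int_0^\infty p_e$ and $m_{ee'}=\int_0^\infty p_ep_{e'}$ are known for $e,e'\ne0$. We can simulate $V$, also conditionally on $V^j>t$ or on $V^j\le t$ for $j\in\{1,\dots,d,*\}$, and we can simulate a variable $T$ with density $\bar F/m_*$.

{\bf A3)} There are $b_0,\gamma>0$ such that $M(b_0)<\infty$ and $|M(z)|\le C(1+|\im z|)^{-\gamma}$ for $|\re z|\le b_0$. The function $M$ can be evaluated in this strip, and $\Var X$ is known.

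{\bf A4)} We can simulate from $G_{eq}$ and from $G_u(dx)=e^{ux}G(dx)/M(u)$ for $|u|\le b_0$.

\medskip
Each operation in A2)--A4) costs one unit. So do a uniform variate, an arithmetic operation or comparison of reals, rounding, and an elementary function. An algorithm may store finitely many constants that do not depend on $\lambda$. From now on ``cost'' means expected cost, and $|\cdot|$ is the maximum norm. The letters $C,c$ denote positive constants that depend only on $G$ and the law of $V$. Define
\[
\Sigma=\int_0^\infty\Cov(I(t))\,dt+\Var X\int_0^\infty EI(t)\,EI(t)^{\top}dt .
\]
This matrix is positive definite by A1), and both $m$ and $\Sigma$ are determined by the known constants.

\begin{theorem}\label{thm:main}
Under A1)--A4) there is an algorithm that, given $\lambda\ge1$, outputs a vector with exactly the law of $Q$, at a cost bounded uniformly in $\lambda$. As $\lambda\to\infty$, with probability
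\[
1-O\big(\lambda^{-1/2}(\log\lambda)^{(d+3)/2}\big)
\]
it outputs the lattice point nearest to its first $N(\lambda m,\lambda\Sigma)$ draw and simulates no gap and no mark.
\end{theorem}

The algorithm is acceptance/rejection with a Gaussian proposal. Near the mean, the unknown probability $P(Q=k)$ in the acceptance test is replaced by an unbiased estimator that is always close to the Gaussian density. Values far from the mean are produced by a slow procedure that is called very rarely. We need a term for each of these two kinds of object.

A \emph{$\beta$-estimator} of $z\in\mathbb C$ is a random variable $Y$ with $EY=z$ and $|Y|\le\beta$ almost surely. Take independent copies $Y_i$ of $Y$ and an independent $J$ with $P(J=j)=2^{-j}$, $j\ge1$. Then
\begin{equation}\label{eq:exp}
\mathcal E(Y)=2^JY_1\cdots Y_J/J!
\end{equation}
is an $(e^{2\beta}-1)$-estimator of $e^z-1$ that uses two copies of $Y$ on average. To \emph{dilute} an estimator by a factor $n\ge1$ is to return $nY$ with probability $1/n$ and $0$ otherwise. This multiplies the bound by $n$ and turns a cost $O(n)$ into $O(1)$.

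An \emph{$\varepsilon$-sampler} of a finite measure $\nu$ is a procedure that either fails or returns a value, and returns a value in the set $B$ with probability $\nu(B)/\varepsilon$. By failing more often we can increase $\varepsilon$, or restrict $\nu$ to a set that can be recognized from the output. Given $\varepsilon_i$-samplers of finitely many measures $\nu_i$, calling the $i$th with probability proportional to $\varepsilon_i$ gives a $\sum\varepsilon_i$-sampler of $\sum\nu_i$.

\subsection{Estimation of the generating function near the origin}

Let $r(ds)=\sum_{n\ge1}G^{*n}(ds)-ds$ on $(0,\infty)$. This signed measure vanishes for Poisson input.

\begin{lemma}\label{lem:r}
There are $b>0$ and a pair $(S,W)$, which can be simulated at cost $O(1)$, such that $S>0$, $|W|\le Ce^{-bS}$, and $E[W\psi(S)]=\int\psi\,dr$ whenever $e^{-bs}\psi(s)$ is bounded. In particular $r$ has finite total variation $\|r\|$. Its total mass is $\bar r=(\Var X-1)/2$.
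\end{lemma}

\begin{proof}
By A3) the law $G$ is non-lattice, so the only zero of $1-M$ on the imaginary axis is the simple zero at $0$. Also $|M|\le1/2$ in the strip once $|\im z|$ is large. We can therefore choose $0<b\le b_0/4$ so that $0$ is the only zero with $|\re z|\le2b$. Fix an integer $k\ge2/\gamma$ and put $\hat U=M^k/(1-M)$. Then $|\hat U(z)|\le C(1+|\im z|)^{-2}$ in this smaller strip, outside a neighborhood of $0$.

For $\re z<0$, $\hat U$ is the transform of $\sum_{n\ge k}G^{*n}$. This measure thus has the density $(2\pi i)^{-1}\int_{\re z=-2b}e^{-zs}\hat U(z)\,dz$. The residue at $0$ is $-1$, so moving the line to $\re z=2b$ shows that the density equals
\[
1+\frac1{2\pi}\int_{\mathbb R}e^{-(2b+i\xi)s}\,\hat U(2b+i\xi)\,d\xi .
\]
Now choose $n$ uniformly from $\{1,\dots,k\}$. If $n<k$, let $S$ be the sum of $n$ draws from $G_b$ and let $W=kM(b)^ne^{-bS}$. If $n=k$, let $S$ be exponential with rate $b$, let $\xi$ be standard Cauchy, and let
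\[
W=\frac{k}{2b}(1+\xi^2)\,e^{-bS}\re\big[e^{-i\xi S}\hat U(2b+i\xi)\big].
\]
This pair has the stated properties. Finally $\int e^{zs}r(ds)=M(z)/(1-M(z))+1/z$ for $z<0$, which tends to $EX^2/2-1$ as $z\uparrow0$.
\end{proof}

Let $\Phi(\zeta)=Ee^{\zeta\cdot Q}$ for $\zeta\in\mathbb C^d$, where the dot product is bilinear. For fixed $\zeta$ put
\[
\alpha(v,t)=\exp\Big(\sum_j\zeta_j1\{\lambda v^j>t\}\Big)-1,\qquad a(t)=E\alpha(V,t),\qquad \omega=e^{d|\zeta|}-1 .
\]
The function $a$ can be evaluated, and $E|\alpha(V,t)|\le\bar a(t):=\omega\bar F(t/\lambda)$. For Poisson input, $\log\Phi=\int a$. We will see that in general $\log\Phi=\int a\rho$, where $\rho(t)$ is the mean output of the following recursion.

\medskip
\noindent\textbf{Algorithm 1 (Given $\zeta$ and $t\ge0$, outputs $\hat\rho(t)$)}
\begin{itemize}
\item[Step 1.] With probability $5/6$ output $1$ and stop.
\item[Step 2.] Simulate $(S,W)$. Let $Y=-S\,a(t+US)\,\hat\rho(t+US)$, where each copy of $Y$ uses the same $S$, a new uniform $U$ and a new recursive call.
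\item[Step 3.] Using one more recursive call, compute $\Xi=\hat\rho(t+S)(1+\mathcal E(Y))$. Output $1+6Wa(t+S)\,\Xi$.
\end{itemize}

\begin{lemma}\label{lem:log}
There is $c_0>0$ such that, for all $\lambda\ge1$, $\Phi$ is holomorphic on $|\zeta|<c_0$ and
\[
\Phi(\zeta)=\exp\Big(\lambda\,\zeta\cdot m+\frac\lambda2\,\zeta\cdot\Sigma\zeta+L(\zeta)\Big)
\]
there, where $L(\zeta)$ has a $C(\lambda|\zeta|^3+|\zeta|^2)$-estimator $\hat L(\zeta)$ of cost $O(1)$.
\end{lemma}

\begin{proof}
We take $c_0$ so small that $\omega\le C|\zeta|$ meets the finitely many smallness conditions below, among them $8\omega\le b$ and $4\omega\|r\|\le1$.

\emph{A linear equation.} Let $\mathcal T\psi(t)=\int_0^\infty a(t+s)\psi(t+s)\,(ds+r(ds))$. Let $\bar{\mathcal T}$ be the same operator with $\bar a$ in place of $a$. The function $w(t)=\exp(4\int_t^\infty\bar a)$ is bounded, nonincreasing and at least one, and
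\[
\bar{\mathcal T}w\le(w-1)/4+\omega\|r\|w\le w/2 .
\]
Hence $h=\sum_{n\ge0}\mathcal T^n1$ converges and is the only bounded solution of $h=1+\mathcal Th$. Expand $e^{\zeta\cdot Q}=\prod_n(1+\alpha(V_n,A_n))$ over finite sets of indices. The $A_n$ have unit intensity, and the process renews at each of them. The sets of size $n\ge1$ therefore contribute $\int_0^\infty a\,\mathcal T^{n-1}1$ to the expectation. The bound on $\bar{\mathcal T}$ gives absolute convergence. So $\Phi$ is finite, hence holomorphic, and $\Phi(\zeta)=1+\int_0^\infty ah$.

\emph{The recursion.} The calls of Algorithm 1 form a Galton--Watson tree with mean offspring $(1+2)/6=1/2$, so the cost is $O(1)$. Suppose that the recursive calls return values of modulus at most $2$. Then $|Y|\le2\omega S$, so $|\mathcal E(Y)|\le e^{4\omega S}-1$. The output then differs from $1$ by at most $12\omega|W|e^{4\omega S}\le C\omega\le1$. Induction over the finite tree gives, almost surely,
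\begin{equation}\label{eq:rho}
|\hat\rho(t)-1|\le C\omega\le1,\qquad|\Xi-1|\le C\omega(1+S)e^{4\omega S}.
\end{equation}
By Lemma~\ref{lem:r} and \eqref{eq:exp}, the function $\rho(t)=E\hat\rho(t)$ satisfies
\begin{equation}\label{eq:fix}
\rho(t)=1+\int_0^\infty a(t+s)\rho(t+s)\exp\Big(-\int_t^{t+s}a\rho\Big)r(ds).
\end{equation}
Let $H(t)=\exp\int_t^\infty a\rho$, so that $H(t)=1+\int_t^\infty a\rho H$. Multiplying \eqref{eq:fix} by $H(t)$ yields $\rho H=1+\mathcal T(\rho H)$. Thus $h=\rho H$, and
\[
\Phi(\zeta)=H(0)=\exp\int_0^\infty a\rho .
\]

\emph{The estimator.} By \eqref{eq:fix}, $\int a\rho=\int a+\bar r\int a^2+L_1+L_2$, where
\begin{align*}
L_1&=\iint a(t)\,[a(t+s)-a(t)]\,r(ds)\,dt,\\
L_2&=\iint a(t)a(t+s)\Big[\rho(t+s)\exp\Big(-\int_t^{t+s}a\rho\Big)-1\Big]r(ds)\,dt .
\end{align*}
The first two terms can be computed exactly, since their sum is
\[
\lambda\sum_{e\ne0}m_e(\exp(\zeta\cdot e)-1)+\lambda\bar r\sum_{e,e'\ne0}m_{ee'}(\exp(\zeta\cdot e)-1)(\exp(\zeta\cdot e')-1).
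\]
By Taylor's formula and the value of $\bar r$, this differs from $\lambda\zeta\cdot m+\lambda\zeta\cdot\Sigma\zeta/2$ by at most $C\lambda|\zeta|^3$.

To estimate $L_1$, draw independent marks $V,V'$ and return
\[
W\int_0^\infty\alpha(V,t)\,[\alpha(V',t+S)-\alpha(V',t)]\,dt .
\]
The integrand is a step function with at most $3d$ jumps, and it vanishes outside a set of measure $dS$. So the cost is $O(1)$, and the modulus is at most $2d\omega^2S|W|\le C\omega^2$.

To estimate $L_2$, draw $T$, put $t=\lambda T$, and compute $S,W,\Xi$ as in Steps 2 and 3. Return
\[
\lambda m_*\frac{a(t)}{\bar F(T)}\,Wa(t+S)(\Xi-1).
\]
This has mean $L_2$. By \eqref{eq:rho} and $8\omega\le b$, its modulus is at most $C\lambda\omega^3$.
\end{proof}

\subsection{Simulation of the stream and of its atypical paths}\label{sec:stream}

The procedures in this subsection will be called so rarely that a polynomial cost is enough.

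We call $(A_n,V_n)_{n\ge0}$ a \emph{stream}. It is \emph{stationary} if $A_0\sim G_{eq}$, as above. It is \emph{fresh} if $A_0\sim G$; this is the past as seen by an arriving customer. The results of this subsection hold for both kinds. Customer $n$ is \emph{present} if $\lambda V_n^*>A_n$, and the \emph{state} is the list of present customers.

If $\tau$ is a stopping time of the stream, then on $\{\tau<\infty\}$ the sequence $(A_{\tau+1+n}-A_\tau,V_{\tau+1+n})_{n\ge0}$ is a fresh stream, independent of the \emph{prefix} $(A_n,V_n)_{n\le\tau}$. The prefix and the state of this fresh stream determine the state of the whole stream. Sampling the state of the fresh stream is called \emph{completing} the prefix.

\begin{lemma}\label{lem:prim}
i) Let $\bar p(t)=P(4\lambda V^*>t)$ and $n_0=\lceil(2+24m_*)\lambda\rceil$. Let $q_n$ be probabilities that can be evaluated, with $q_n\le3\bar p(n)$ for $n\ge n_0$. Then the set of successes in independent Bernoulli$(q_n)$ trials, $n\ge0$, can be sampled at cost $O(\lambda^2)$. The last success has mean $O(\lambda^2)$.

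ii) Let $0<\delta\le1/2$ and $x\ge0$, fix a sign, and put $\Delta_i=\pm(X_i-1)-\delta$. Let $\tau$ be the first $n$ with $\Delta_1+\dots+\Delta_n>x$. The law of $(X_1,\dots,X_\tau)$ on $\{\tau<\infty\}$ has an $e^{-c\delta x}$-sampler of cost $O(\delta^{-2})$.
\end{lemma}

\begin{proof}
i) Perform the trials with $n<n_0$ directly. For $n\ge n_0$, Markov's inequality gives $q_n\le1/2$, so $-\log(1-q_n)\le6\bar p(n)$. Generate a Poisson process of intensity $6\bar p$. It has on average $24\lambda m_*$ points, each distributed as $4\lambda T$. Keep a point $t\in(n-1,n]$, $n\ge n_0$, with probability $-\log(1-q_n)/(6\bar p(t))$. Declare a success at $n$ if a point of this cell is kept. The mean of the last success is at most $n_0+3\sum_nn\bar p(n)$, which is $O(\lambda^2)$ by A1).

ii) We have $\log Ee^{u\Delta_1}\le Cu^2-u\delta$ for $0\le u\le b_0$. For $u=c\delta$ with $c$ small, it follows that $\beta:=Ee^{u\Delta_1}\le e^{-c\delta^2/2}$. At each step fail with probability $1-\beta$, and otherwise draw the next gap from $G_{\pm u}$. When the sum first exceeds $x$, return the path with probability $\exp(-u(\sum\Delta_i-x))$, and otherwise fail. The measure of the returned paths is $e^{ux}$ times their nominal law. The mean number of steps is at most $1/(1-\beta)$.
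\end{proof}

The next lemma is a version of the algorithm of \cite{BD12}. We include the proof for the sake of the cost bound.

\begin{lemma}\label{lem:complete}
For $\lambda\ge1$, at cost $O(\lambda^2)$ one can sample a stream up to a random index beyond which no customer is present.
\end{lemma}

\begin{proof}
Sample the indicators of $\{\lambda V_n^*>n/2\}$ by Lemma~\ref{lem:prim}i). Let $\kappa$ be the last success, or $0$ if there is none, and simulate $A_0,\dots,A_\kappa$. Then repeat the following two steps.
\begin{itemize}
\item[(a)] Continue the arrivals until the current index $n$ satisfies $A_n\ge n/2$.
\item[(b)] Call the $1$-sampler of Lemma~\ref{lem:prim}ii) with $\Delta_i=1/2-X_i$ and $x=0$. If it returns a path, append it. If it fails, stop.
\end{itemize}
Step (b) has the same law as inspecting the future gaps, appending them up to the first $i$ with $A_{n+i}-A_n<i/2$, and stopping if there is no such $i$. By the strong Markov property we have thus sampled the arrivals up to an index $\nu\ge\kappa$ such that $A_n\ge n/2\ge\lambda V_n^*$ for all $n>\nu$. Finally, draw $V_0,\dots,V_\nu$ given their indicators.

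Since $E\Delta_1<0$, the number of rounds is geometric with a fixed parameter. The deficit $n/2-A_n$ is at most $\kappa/2$ at the start of the first round, and at most $1/2$ at the start of later rounds. Step (a) removes a deficit $z\ge0$ in mean time $O(1+z)$. The total cost is therefore $O(\lambda^2+E\kappa)=O(\lambda^2)$.
\end{proof}

From here on $\lambda$ is sufficiently large.

\begin{lemma}\label{lem:rare}
There is a constant $C_1$ with the following property. Let $1\le y\le\lambda^{1/4}$, $x=y\sqrt\lambda$ and $\delta=y/\sqrt\lambda$. Then there is a stopping time $\tau_y$ such that

i) on $\{\tau_y=\infty\}$ we have $|Q-\lambda m|\le C_1x$, and $|A_n-n|\le2x+\delta n$ for all $n$;

ii) the law of the prefix on $\{\tau_y<\infty\}$ has a $Ce^{-cy^2}$-sampler of cost $O(\lambda^2)$. In particular $P(\tau_y<\infty)\le Ce^{-cy^2}$.
\end{lemma}

\begin{proof}
Note that $\delta\lambda=x$, $\delta x=y^2$ and $\delta\le1/2$. Let $n_2=\lceil\lambda^2\rceil$, and for each $j$ set
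\[
B_n^{j+}=1\{\lambda V_n^j>(1-\delta)n-x\},\qquad B_n^{j-}=1\{\lambda V_n^j>(1+\delta)n+2x\}.
\]
Counting the integers $n$ that satisfy these inequalities, we find a constant $C_2$ with
\begin{align*}
\sum_{n\ge0}EB_n^{j+}&\le\frac{\lambda m_j+x}{1-\delta}+1\le\lambda m_j+C_2x,\\
\sum_{n\le n_2}EB_n^{j-}&\ge(1-\delta)\lambda m_j-2x-E(\lambda V^j-n_2)^+\ge\lambda m_j-C_2x .
\end{align*}
Here $m_j=EV^j$, and we used $E(\lambda V^j-n_2)^+\le E(V^j)^2$. Put $C_1=2C_2+m_*+1$. Let $\tau_y$ be the minimum of the following $3+2d$ stopping times, each of which is infinite if its condition is never met:
\begin{itemize}
\item[(a)] $0$, if $A_0>x$;
\item[(b)] for each sign, the first $n$ with $\pm(A_n-A_0-n)>x+\delta n$;
\item[(c)] for each $j$, the first $n$ with $\sum_{i\le n}B_i^{j+}>\lambda m_j+C_1x$;
\item[(d)] for each $j$, $n_2$, if $\sum_{i\le n_2}B_i^{j-}<\lambda m_j-C_1x$.
\end{itemize}
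If $\tau_y=\infty$, then $(1-\delta)n-x\le A_n\le(1+\delta)n+2x$ for all $n$. Hence $\sum_{n\le n_2}B_n^{j-}\le Q^j\le\sum_nB_n^{j+}$, and i) follows.

For ii) we first treat each stopping time separately. For (a), draw $X\sim G_{b_0}$. In the fresh case return $A_0=X$ with probability $1\{X>x\}e^{-b_0(X-x)}$. In the stationary case draw a uniform $U$, and return $A_0=UX$ with probability $1\{UX>x\}\,b_0Xe^{-b_0X+b_0x/2}$, which is at most one. Both are $Ce^{-b_0x/2}$-samplers, and $x\ge y^2$. For (b), use Lemma~\ref{lem:prim}ii).

For (c) and (d), write $B_i$ for the indicators and $\pi_i=EB_i$. Take $u=\delta$ in case (c) and $u=-\delta$ in case (d). Simulate the indicators with the tilted probabilities $q_i=e^u\pi_i/(1+\pi_i(e^u-1))$. In case (d) only $n_2+1$ of them are needed. In case (c) Lemma~\ref{lem:prim}i) applies, because $(1-\delta)i-x\ge i/4$ for $i\ge2\lambda$. Fail if the stopping time is infinite. If it equals $n$, the likelihood ratio of the nominal to the tilted law is
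\[
\exp\Big(-u\sum_{i\le n}B_i\Big)\prod_{i\le n}\big(1+\pi_i(e^u-1)\big)\le\exp\big(-(C_1-2C_2-m_j)y^2\big)\le e^{-y^2}.
\]
The first inequality follows from $e^u-1\le u+u^2$ and the two bounds on the means. Accepting with probability $e^{y^2}$ times this ratio gives an $e^{-y^2}$-sampler.

In every case, fill in the rest of the prefix from its nominal law given what has been generated. Return the prefix only if the stopping time in use is the first in the list to attain the minimum $\tau_y$. This can be read off the prefix. The resulting measures add up to the one in ii). All the work is linear in the length of the prefix, apart from the calls to Lemma~\ref{lem:prim}, so the cost is $O(\lambda^2)$.
\end{proof}

\subsection{Estimation of $P(Q=k)$}

Lemma~\ref{lem:log} will handle the low frequencies in the inversion formula. The next lemma handles the others.

\begin{lemma}\label{lem:high}
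Let $1\le y\le\lambda^{1/4}$, and let $\theta\in[-\pi,\pi]^d$ satisfy $|\theta|\ge y/\sqrt\lambda$. Then $\Phi(i\theta)$ has a $Ce^{-cy^2}$-estimator of cost $O(\lambda^2)$.
\end{lemma}

\begin{proof}
The function $\varphi(t)=Ee^{i\theta\cdot I(t)}$ can be evaluated, and
\[
1-|\varphi(t)|^2=\sum_{e,e'}p_e(t)p_{e'}(t)\big(1-\cos\theta\cdot(e-e')\big).
\]
The $p_e$ are right continuous. So for each pair $(e,e')$ in A1) there is a bounded interval $J_{ee'}$ of positive length on which $p_ep_{e'}\ge c$. Each coordinate of $\theta$ is a fixed integer combination of the numbers $\theta\cdot(e-e')$. Comparing distances to $2\pi\mathbb Z$, we see that the sum of $1-\cos\theta\cdot(e-e')$ over these pairs is at least $c|\theta|^2$.

Choose $n_1=\lceil C\lambda\rceil$ so that all the intervals lie in $[0,n_1/\lambda]$. With $x$ and $\delta$ as in Lemma~\ref{lem:rare}, let
\[
\mathcal G=\{|A_n-n|\le2x+\delta n\ \text{ for all }n\le n_1\}.
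\]
On $\mathcal G$ these deviations are $O(\lambda^{3/4})$, so each $J_{ee'}$ contains at least $c\lambda$ of the points $A_n/\lambda$, $n\le n_1$. Consequently, on $\mathcal G$,
\[
\prod_{n\le n_1}|\varphi(A_n/\lambda)|\le\exp\Big(-\frac12\sum_{n\le n_1}\big(1-|\varphi(A_n/\lambda)|^2\big)\Big)\le e^{-c\lambda|\theta|^2}\le e^{-cy^2}.
\]
Simulate $A_0,\dots,A_{n_1}$, and use Lemma~\ref{lem:complete} to sample the contribution $Q'$ of the customers $n>n_1$ to $Q$. Then $1_{\mathcal G}\,e^{i\theta\cdot Q'}\prod_{n\le n_1}\varphi(A_n/\lambda)$ is an $e^{-cy^2}$-estimator of $E[e^{i\theta\cdot Q};\mathcal G]$.

The complement of $\mathcal G$ is contained in $\{\tau_y<\infty\}$. Call the $\varepsilon$-sampler of Lemma~\ref{lem:rare}, where $\varepsilon=Ce^{-cy^2}$, and return $0$ if it fails. Otherwise extend the prefix nominally to the index $\max(\tau_y,n_1)$, complete it, and return $\varepsilon1_{\mathcal G^c}e^{i\theta\cdot Q}$. This is an $\varepsilon$-estimator of $E[e^{i\theta\cdot Q};\mathcal G^c]$. The sum of the two estimators proves the lemma.
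\end{proof}

We now fix two levels, $y_1=K_1\sqrt{\log\lambda}$ and $y_2=K_2\sqrt{\log\lambda}$. First choose $K_1$ so that the bound $Ce^{-cy_1^2}$ of Lemma~\ref{lem:rare} is at most $\lambda^{-5}$, and put
\[
\mathcal K=\{k\in\mathbb Z^d:\ |k-\lambda m|\le C_1y_1\sqrt\lambda\}.
\]
Let $g$ be the $N(\lambda m,\lambda\Sigma)$ density. For $k\in\mathcal K$, set $\eta=(\lambda\Sigma)^{-1}(k-\lambda m)$ and $q=\lambda\,\eta\cdot\Sigma\eta$. For some $P>0$ depending on $K_1$ we have
\begin{equation}\label{eq:g}
|\eta|\le Cy_1/\sqrt\lambda,\qquad q\le Cy_1^2,\qquad g(k)=c\lambda^{-d/2}e^{-q/2}\ge\lambda^{-P}.
\end{equation}
Next choose $K_2\ge K_1$ so large that the following two conditions hold. First, $\lambda\,\theta\cdot\Sigma\theta\ge q$ whenever $|\theta|\ge y_2/\sqrt\lambda$ and $k\in\mathcal K$. Second, the finitely many bounds of the form $Ce^{-cy_2^2}$ used below are at most $\lambda^{-P-6}$. This is possible because the constants in those bounds do not depend on $K_2$.

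\begin{proposition}\label{prop:pmf}
For $k\in\mathcal K$ there is a real unbiased estimator $\hat f(k)$ of $P(Q=k)$, of cost $O(1)$ uniformly in $k$ and $\lambda$, such that almost surely
\begin{equation}\label{eq:pmf}
\Big|\frac{\hat f(k)}{g(k)}-1\Big|\le C\,\frac{(\log\lambda)^{(d+3)/2}}{\sqrt\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\delta=y_2/\sqrt\lambda$ and $D=[-2\delta,2\delta]^d$. Put
\[
\Gamma(\zeta)=\exp\Big(\zeta\cdot(\lambda m-k)+\frac\lambda2\,\zeta\cdot\Sigma\zeta\Big),\qquad\Psi(\zeta)=\Phi(\zeta)e^{-\zeta\cdot k}-\Gamma(\zeta).
\]
By Lemma~\ref{lem:log}, $\Psi$ is holomorphic and equal to $\Gamma(e^L-1)$ on $|\zeta|<c_0$. Fourier inversion gives
\begin{equation}\label{eq:inv}
(2\pi)^d\big(P(Q=k)-g(k)\big)=\int_D\Psi(i\theta)\,d\theta+\int_{[-\pi,\pi]^d\setminus D}\Phi(i\theta)e^{-i\theta\cdot k}d\theta-\int_{\mathbb R^d\setminus D}\Gamma(i\theta)\,d\theta .
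\end{equation}
We estimate the three integrals separately and take the real part at the end.

The first integral is moved through the saddle point $\eta$ of $\Gamma$. For $\theta\in D$ and $0\le s\le1$ let
\[
\chi(\theta)=\min(1,2-|\theta|/\delta),\qquad\zeta_s=i\theta+s\chi(\theta)\eta,\qquad J_s=1-is\,\eta\cdot\nabla\chi(\theta).
\]
By \eqref{eq:g}, $|\zeta_s|\le C\delta<c_0$ and $|J_s|\le C$. Differentiation shows that, for almost every $\theta$,
\[
\partial_s\big[\Psi(\zeta_s)J_s\big]=\operatorname{div}_\theta\big[-i\chi\,\Psi(\zeta_s)\,\eta\big].
\]
Since $\chi$ is Lipschitz and vanishes on $\partial D$, it follows that $\int_D\Psi(i\theta)\,d\theta=\int_D\Psi(\zeta_1)J_1\,d\theta$. Moreover
\[
|\Gamma(\zeta_1)|=\exp\Big(\big(\chi^2/2-\chi\big)q-\frac\lambda2\,\theta\cdot\Sigma\theta\Big)\le e^{-q/2}.
\]
The inequality is clear where $\chi=1$. Elsewhere $|\theta|>\delta$, and it follows from the choice of $K_2$. Now draw $\theta$ uniformly from $D$ and return $(4\delta)^d\,\Gamma(\zeta_1)J_1\,\mathcal E(\hat L(\zeta_1))$. This is unbiased and has cost $O(1)$. By Lemma~\ref{lem:log} and \eqref{eq:g}, its modulus is at most
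\[
C\delta^de^{-q/2}(\lambda\delta^3+\delta^2)\le Cg(k)\,y_2^{d+3}/\sqrt\lambda .
\]

For the second integral draw $\theta$ uniformly from $[-\pi,\pi]^d$, return $0$ if $\theta\in D$, and otherwise use Lemma~\ref{lem:high} with $y=y_2$. After dilution by $\lambda^2$ the cost is $O(1)$, and the bound is $C\lambda^{-P-4}\le Cg(k)\lambda^{-4}$.

For the third integral use importance sampling with $\theta\sim N(0,2(\lambda\Sigma)^{-1})$. Outside $D$, the ratio of $|\Gamma(i\theta)|$ to this density is at most $C\exp(-\lambda\,\theta\cdot\Sigma\theta/4)\le Ce^{-cy_2^2}\le g(k)\lambda^{-6}$.
\end{proof}

\subsection{Simulation of $Q$}

By Lemma~\ref{lem:rare}i), $\{Q\notin\mathcal K\}\subset\{\tau_{y_1}<\infty\}$. Sample a prefix by Lemma~\ref{lem:rare}ii), complete it, and return $Q$ only if $Q\notin\mathcal K$. This gives a $\lambda^{-4}$-sampler of the measure $P(Q\in\cdot\,,\,Q\notin\mathcal K)$, which we call the \emph{tail sampler}. Below we use only that its cost is $O(\lambda^3)$.

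If $k\in\mathcal K$ and $|z-k|\le1/2$, then $g(k)/g(z)=1+O(y_1/\sqrt\lambda)$. By \eqref{eq:pmf} we can therefore fix $\epsilon=C\lambda^{-1/2}(\log\lambda)^{(d+3)/2}<1$ such that, almost surely,
\begin{equation}\label{eq:squeeze}
1-\epsilon\le\hat f(k)/g(z)\le1+\epsilon\qquad\text{for }k\in\mathcal K,\ |z-k|\le1/2 .
\end{equation}

\medskip
\noindent\textbf{Algorithm 2 (Outputs $Q$)}
\begin{itemize}
\item[Step 1.] With probability $\lambda^{-4}/(1+\epsilon+\lambda^{-4})$ call the tail sampler; output its value if it returns one, and repeat Step 1 if it fails. With the remaining probability go to Step 2.
\item[Step 2.] Simulate $z\sim N(\lambda m,\lambda\Sigma)$ and let $k$ be the nearest lattice point. If $k\notin\mathcal K$, go to Step 1.
\item[Step 3.] Simulate $U$ uniformly on $[0,1+\epsilon]$. If $U\le1-\epsilon$, output $k$ and stop.
\item[Step 4.] Simulate $\hat f(k)$. If $U\le\hat f(k)/g(z)$, output $k$. Otherwise go to Step 1.
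\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Below a fixed threshold $\lambda_0$ use Lemma~\ref{lem:complete}, and above it use Algorithm 2. By \eqref{eq:squeeze}, Steps 3 and 4 together accept exactly when $U\le\hat f(k)/g(z)$. Given $z$, this has probability $P(Q=k)/((1+\epsilon)g(z))$. Integrating against $g$ over the unit cube centered at $k$, we see that one round outputs a given $k\in\mathcal K$ with probability
\[
P(Q=k)/(1+\epsilon+\lambda^{-4}).
\]
The same formula holds for $k\notin\mathcal K$, by the definition of the tail sampler. So the output has the law of $Q$, and the number of rounds is geometric with mean $1+\epsilon+\lambda^{-4}$. One round costs $O(1)+O(\lambda^{-4}\lambda^3)=O(1)$, and Wald's identity bounds the total cost. Finally, each of the following has probability $O(\epsilon)$ in the first round: producing no output, calling the tail sampler, and reaching Step 4. This proves the last assertion.
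\end{proof}

\section{Application to the infinite server queue}\label{sec:inf}

Let $Q(0,y)$ be the steady-state number of customers whose remaining service time exceeds $y$. The function $Q(0,\cdot)$ is the measure valued descriptor of \cite{BD12}.

\begin{corollary}
Suppose that the arrivals satisfy A3)--A4) and that all service times have finite variance. Each of the following can be sampled exactly at a cost bounded uniformly in $\lambda\ge1$, provided that A2) holds for the indicated mark.

i) The GI/GI/$\infty$ queue length, for any non-constant service time $B$. Here $V=B$.

ii) The vector $(Q(0,y_1),\dots,Q(0,y_d))$ for fixed $0\le y_1<\dots<y_d$, if $B$ has a positive density on $(0,\infty)$. Here $V^j=(B-y_j)^+$.

iii) The vector of queue lengths at $d$ infinite server stations in series, if the service times $B_1,\dots,B_d$ of a customer have a positive joint density on $(0,\infty)^d$. Here $V^j=B_1+\dots+B_j$.
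\end{corollary}

\begin{proof}
In i) and ii) the required vector is $Q$. In iii) its coordinates are $Q^j-Q^{j-1}$, with $Q^0=0$. Assumption A1) is immediate in i). In ii) and iii), $I(1)$ takes with positive probability each value in a chain from $(0,\dots,0)$ to $(1,\dots,1)$. The consecutive differences in this chain are the $d$ unit vectors, so A1) holds. Now apply Theorem~\ref{thm:main}.
\end{proof}

In case i) the constants required in A2) are $EB$ and $E\min(B,B')$, where $B'$ is an independent copy of $B$, and $\Sigma=EB+(\Var X-1)E\min(B,B')$. No smoothness of $B$ is needed. The systems with exponential or gamma gaps and lognormal service times simulated in \cite{BD12} are covered.

\medskip
\noindent{\bf Remark:} Some knowledge of the service law is necessary for a sublinear cost. Suppose that an exact sampler sees this law only through i.i.d.\ draws. Take Poisson arrivals and exponential service times of mean $1$ or $1+\lambda^{-1/2}$. The relative entropy between the two Poisson laws of $Q$ is at least $1/4$, whereas that between the two laws of one draw is at most $1/(2\lambda)$. By Wald's identity and the data processing inequality, a sampler that is correct for both laws uses at least $\lambda/2$ draws on average under the first.

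\section{Application to loss systems}\label{sec:loss}

Suppose now that there are $d$ resources and that resource $j$ has $c_j$ units. A customer with mark $V$ asks for one unit of each resource $j$ with $V^j>0$, to be held for a time $V^j$. If one of these resources is full, the customer is rejected and holds nothing. For $d=1$ this is the GI/GI/$c$/$c$ system. Taking $V^j=B\,1\{j\in\text{route}\}$, with a random route, gives a loss network with fixed routing. Let $Z=(Z^1,\dots,Z^d)$ be the numbers of busy units at time zero.

\begin{theorem}\label{thm:loss}
Under A1)--A4) there are constants $K$ and $\lambda_0$ with the following property. Suppose that $\lambda\ge\lambda_0$ and that the integers $c_j$ satisfy
\[
\lambda EV^j+K\sqrt{\lambda\log\lambda}\le c_j\le\lambda^2,\qquad j=1,\dots,d .
\]
Then the loss system has a unique stationary version driven by the two sided input. The vector $Z$ can be sampled exactly from it at a cost bounded uniformly in $\lambda$ and the $c_j$.
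\end{theorem}

We take $K>C_1K_2$ and run the infinite server system on the same input. The word ``present'' continues to refer to the infinite server system. The \emph{labelled state} is the state together with a label, admitted or rejected, for each present customer. It determines both $Q$ and $Z$. It can be updated forward in time at an amortized cost of $O(\log\lambda)$ per customer, by keeping the release times of the busy units in heaps. This is the only use of the bound $c_j\le\lambda^2$.

Call a customer \emph{crowded} if, for some $j$, the $j$th infinite server count just before its arrival is at least $c_j$. A customer who is not crowded must be admitted. By Lemma~\ref{lem:rare}i), the fresh stream seen by a crowded customer has $\tau_{y_2}<\infty$. So a given customer is crowded with probability at most $\lambda^{-P-6}$.

\begin{lemma}\label{lem:label}
The stationary version exists and is unique. The labelled state of a fresh stream can be sampled at cost $O(\lambda^3)$.
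\end{lemma}

\begin{proof}
Let $n_3=\lceil C\lambda^2\rceil$. Let $\mathcal B$ be the event that some customer $n\le n_3$ is crowded or some customer $n>n_3$ is present. If $C$ is large, Chernoff's bound for $A_n$ gives
\begin{align*}
P(\mathcal B)&\le(n_3+1)\lambda^{-P-6}+\sum_{n>n_3}\big[P(2\lambda V^*>n)+P(A_n<n/2)\big]\\
&\le\lambda^2E(V^*)^2/n_3+o(1)\le1/2 .
\end{align*}
Outside $\mathcal B$ no present customer is crowded, so all of them were admitted. By ergodicity, arrival epochs at which no present customer is crowded occur arbitrarily far in the past. Start the loss system at such an epoch with every present customer admitted. A system started at an earlier such epoch has the same labelled state there, and so does any version defined on the whole time axis. This proves existence and uniqueness.

Let $\sigma$ be the first $n\ge n_3$ such that $\mathcal B$ still occurs when the customers beyond $n$ are deleted. This is a stopping time, and $\mathcal B=\{\sigma<\infty\}$. Simulate the stream up to $n_3$, and apply Lemma~\ref{lem:complete} to the fresh stream that follows. The customers not generated in this way leave before customer $n_3$ arrives. Hence the generated segment determines $\sigma$, and it contains the prefix if $\sigma<\infty$.

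If $\sigma=\infty$, output the state with all customers labelled admitted. Otherwise discard everything beyond $\sigma$, call the procedure recursively for the fresh stream that follows $\sigma$, and update the result forward through the prefix. The law $\mu$ of the output and the true law both satisfy
\[
\mu(\cdot)=P(\text{state, all admitted}\in\cdot\,,\ \sigma=\infty)+E\big[\mu(\mathcal U^{-1}(\cdot));\ \sigma<\infty\big],
\]
where $\mathcal U$ is the forward update through the prefix. The right side is a contraction in total variation, so the two laws coincide. There are at most two calls on average. Each costs $O(\lambda^2\log\lambda)$, by Lemma~\ref{lem:complete}.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $R$ be the number of rejected customers present at time zero, so that $Z=Q$ on $\{R=0\}$. The law of $(Q,Z)$ on $\{R\ge1\}$ has an $m_*\lambda^{-P-5}$-sampler of cost $O(\lambda^3)$.
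\end{lemma}

\begin{proof}
Write $1\{R\ge1\}$ as the sum of $1/R$ over the rejected customers who are present. Campbell's formula for stationary marked point processes \cite[Chapter 1]{BB} gives, for $\psi\ge0$,
\[
E[\psi(Q,Z);\,R\ge1]=\lambda m_*\,E^\circ\big[\psi(Q,Z)/R;\ \text{the tagged customer is rejected}\big].
\]
Under $P^\circ$ a tagged customer arrives at time $-T$, and its mark has the law of $V$ given $V^*>T$. The input before it is a fresh stream, and the input after it is an ordinary marked renewal process. These two are independent of each other, of $T$ and of the tagged mark.

If the tagged customer is rejected, then its fresh stream has $\tau_{y_2}<\infty$. We therefore call the $\lambda^{-P-6}$-sampler of Lemma~\ref{lem:rare} for this stream, and complete the prefix by Lemma~\ref{lem:label}. We then add the tagged customer and simulate forward to time zero. If the tagged customer was rejected, we return $(Q,Z)$ with probability $1/R$. In all other cases we fail. The displayed identity shows that this is the required sampler. The forward run involves $O(1+\lambda ET)$ customers on average, and $ET=E(V^*)^2/(2m_*)<\infty$.
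\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The analysis of Algorithm 2 used two things: an estimator as in Proposition~\ref{prop:pmf}, and a $\lambda^{-4}$-sampler of cost $O(\lambda^3)$ for the values outside $\mathcal K$. We provide both for $Z$.

For $k\in\mathcal K$ we have
\[
P(Z=k)=P(Q=k)+E\big[1\{Z=k\}-1\{Q=k\};\ R\ge1\big].
\]
Lemma~\ref{lem:diff} yields an $m_*\lambda^{-P-5}$-estimator of the last term. After dilution by $\lambda^3$ it has cost $O(1)$, and by \eqref{eq:g} its modulus is at most $m_*g(k)\lambda^{-2}$. Adding it to $\hat f(k)$ gives an unbiased estimator of $P(Z=k)$ that satisfies \eqref{eq:pmf}.

The event $\{Z\notin\mathcal K\}$ is the disjoint union of $\{Z\notin\mathcal K,\,R\ge1\}$ and $\{Q\notin\mathcal K,\,R=0\}$. The first is handled by Lemma~\ref{lem:diff}. The second is contained in $\{\tau_{y_1}<\infty\}$. For it we sample a prefix of the stationary stream by Lemma~\ref{lem:rare}, complete it by Lemma~\ref{lem:label}, and check the event on the labelled state. Since $m_*\lambda^{-P-5}+\lambda^{-5}\le\lambda^{-4}$, the two samplers combine into the required tail sampler.
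\end{proof}

\end{document}
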